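# Simulation Based Bias Reduction for Exponentially Steep Performance Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delay tails and overflow probabilities often have the form $p=\exp(Jh)$, where the steepness $J$ is large. Fang and Hong analyzed the simulation based estimator (SBE) for a fixed monotone function of a scalar parameter. We let $J$ grow with the sample size $n$. We assume that $h$ is smooth, that the input estimator has a smooth scaled cumulant generating function, and that expectations are evaluated exactly.

In the scalar monotone case with $J=o(n)$, we show that $k$ recursions of the SBE leave a logarithmic relative bias of $O(J^{k+2}/n^{k+1})$, and we find the leading coefficient as $J\to\infty$. We then change the root-finding problem. The resulting *tilted SBE* is nonnegative and has relative bias $O(J/n^{k+1})$ for $J$ up to a small multiple of $n$, in any fixed dimension and without monotonicity.

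In regular exponential families, with a compact convex set of natural parameters, we determine the critical value of $J/n$. Below it the same bound holds. Above it, the mean of every nonnegative estimator is wrong by an exponential factor at some parameter. In these families, for $J=o(n)$ and $\nabla h\neq0$, the tilted SBE also has asymptotically the smallest variance among nearly unbiased estimators.

Keywords: simulation-based estimation, bias reduction, rare events, exponential tilting, asymptotic analysis

## 1. Introduction

Service requirements are often stated as bounds on small probabilities, and such probabilities are very sensitive to the inputs of a model. Consider a stationary M/M/1 queue with unit service rate and arrival rate $\lambda<1$. A customer stays longer than $J$ with probability $e^{-J(1-\lambda)}$. If $\lambda$ is estimated from $n$ inter-arrival times, the logarithm of the plug-in (or *two-step*) estimator has a standard deviation of about $J\lambda/\sqrt n$. For $\lambda=0.9$, $n=500$ and $J=50$, this is about 2. A theory that fixes the performance function and lets $n\to\infty$ does not describe such a problem.

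The SBE method of Phillips and Yu (2009) chooses the parameter at which the simulated mean of the two-step estimator equals its observed value. Fang and Hong (2018, Theorems 3.2 and 4.1) studied it for a fixed, strictly monotone function of a scalar parameter. For a root-$n$ input estimator, they showed that $k$ recursions give bias $o(n^{-(k+1)/2})$ and leave the asymptotic variance unchanged.

In this paper the performance function is $\exp(Jh)$, where $J$ may be constant or may grow as fast as $n$. The following table compares three methods after a fixed number $k$ of corrections.

| Method | Order of the relative bias, when small | Range in which it vanishes |
|---|---|---|
| Iterated bootstrap (normal example, Section 5.2) | $J^{2k+2}/n^{k+1}$ | $J=o(n^{1/2})$ |
| Recursive SBE (Theorem 4.1; scalar, monotone, nonzero leading coefficient) | $J^{k+2}/n^{k+1}$ | $J=o(n^{(k+1)/(k+2)})$ |
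| Tilted SBE, $k\ge1$ (Theorem 3.1) | at most $J/n^{k+1}$ | $J\le cn$ |

Each correction of the tilted SBE gains a full factor $1/n$, whatever the steepness. In exponential families, Theorem 3.2 gives the exact critical constant $c$ and shows that no nonnegative estimator can go beyond it.

For $J=1$, the order $n^{-k-1}$ is familiar from the work reviewed below. Our contribution is the dependence on $J$, the estimator that achieves it, and the sharp limit. Our smoothness and moment assumptions are stronger than those of Fang and Hong, because the mean of a steep estimator depends on the tails of the input estimator.

### Literature Review

The iterated bootstrap reduces the bias of a fixed smooth functional to $O(n^{-k-1})$ (Hall and Martin, 1988). Jiao and Han (2020), Koltchinskii and Zhilova (2021), Koltchinskii (2022) and Schäfer (2024) give finite-sample and high-dimensional bounds. Chang and Kuchibhotla (2026) use expansions of growing order. These corrections are additive, and their errors are controlled by the derivatives or coefficients of the functional, which here grow like powers of $J$.

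The SBE is a form of indirect inference. Gouriéroux et al. (2000) analyzed its second-order bias, Arvanitis and Demos (2015) gave multistep versions that remove higher-order bias, and Zhang et al. (2022) allowed growing dimension. Hirose and Mano (2020) and Yano (2026) remove the second-order bias of a fixed estimand by penalization and by averaging. Particular steep functions have exactly unbiased estimators in particular families (Voinov and Nikulin, 1993). We know of no earlier general correction with the relative error bound proved here.

Our tools have classical sources. Exponential tilting underlies the saddlepoint method of Daniels (1954). Lemma A.1 is a Laplace expansion in the spirit of Bolthausen (1986) and Féray et al. (2016), and we prove the uniform version that we need. Multiplicative bias correction is used in density estimation by Jones et al. (1995). In exponential families, our initial estimator is a ratio of two maxima, as in the approximation of Tierney and Kadane (1986).

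Section 2 describes the tilted method and Section 3 states its properties. Section 4 analyzes the original recursion. Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

## 2. Basic ideas and algorithm of the tilted SBE method

Let $\Theta\subset\mathbb R^d$ be compact and equal to the closure of its interior $\Theta_0$. The true parameter is $\theta_0\in\Theta_0$. Data can be simulated at every $\theta$ near $\Theta$, and $\mathrm E_\theta$ denotes the corresponding expectation. The input estimator $\hat\theta_n$ takes values in $\mathbb R^d$. The two-step estimator is $p(\pi(\hat\theta_n))$, where $\pi$ is a measurable nearest-point map onto $\Theta$. The function $p$ is positive and may depend on $n$.

For $d=1$, the recursion of Fang and Hong starts from $\tilde\theta_n^{(0)}=\pi(\hat\theta_n)$ and solves

$$b_k(\tilde\theta_n^{(k+1)})=p(\tilde\theta_n^{(k)}),\qquad b_k(\theta)=\mathrm E_\theta\big[p(\tilde\theta_n^{(k)})\big].\tag{1}$$

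Equivalently, it divides the current estimate by the ratio $b_k/p$ evaluated at the root $\tilde\theta_n^{(k+1)}$.

We keep this ratio correction and change the point at which it is evaluated. When $p$ is steep, the mean of an estimator at $\theta$ comes mostly from samples whose $\hat\theta_n$ is displaced from $\theta$. The correction for the observed sample should be evaluated at the parameter for which it is such a sample. The proof of Theorem 4.1 shows that, to first order, the root of (1) accounts for only half of the displacement.

Define

$$\Lambda_n(\theta,t)=\frac1n\log\mathrm E_\theta\big[e^{nt\cdot\hat\theta_n}\big].$$

For fixed $(\vartheta,t)$, the statistic $p(\vartheta)\exp\{nt\cdot\hat\theta_n-n\Lambda_n(\vartheta,t)\}$ has the correct mean at $\vartheta$. We choose $(\vartheta,t)$ by solving

$$\nabla_\theta\Lambda_n(\vartheta,t)=\frac1n\nabla\log p(\vartheta),\qquad \nabla_t\Lambda_n(\vartheta,t)=\hat\theta_n.\tag{2}$$

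The first equation makes the gradient of this mean correct as well. The second centers the tilted distribution at the observed estimate.

**Algorithm 1** Tilted SBE method, with search radius $\rho\in(0,\infty]$

**Step 1:** Solve (2) for $\vartheta\in\Theta$ and $|t|<\rho$. If there is no solution, set all the estimates below to zero.

**Step 2:** Set $\hat p_n^{(0)}=p(\vartheta)\exp\{nt\cdot\hat\theta_n-n\Lambda_n(\vartheta,t)\}$.

**Step 3:** For $j=0,\dots,k-1$, set

$$R_j(\theta)=\frac{\mathrm E_\theta[\hat p_n^{(j)}]}{p(\theta)},\qquad \hat p_n^{(j+1)}=\frac{\hat p_n^{(j)}}{\max\{R_j(\vartheta),1/n\}}.$$

The algorithm uses no likelihood, and a given sample has the same root $\vartheta$ at every step. Like Fang and Hong, we treat expectations and roots as exact.

## 3. Properties of the tilted SBE

### 3.1. Assumptions

"Smooth" means $C^\infty$. A sequence *converges smoothly* if all its derivatives converge locally uniformly.

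**Assumption 3.1.** *On an open neighborhood $U$ of $\Theta$, $p=\exp(Jh_n)$, where $J=J_n\ge1$ and $h_n$ converges smoothly to $h$. The ratio $\delta=J/n$ converges to $\delta_0\in[0,\infty)$.*

A fixed smooth performance function is the case $J=1$, after a constant is added to make it positive.

**Assumption 3.2.** *For some $\rho_0>0$, $\Lambda_n$ is finite and smooth on $U\times\{|t|<\rho_0\}$. There is a smooth $\Lambda$ such that $n(\Lambda_n-\Lambda)$ and each of its derivatives are $O(1)$ on compact subsets. Moreover, $\nabla_t\Lambda(\theta,0)=\theta$, and $\Sigma(\theta)=\nabla_t^2\Lambda(\theta,0)$ is positive definite.*

Suppose that $\hat\theta_n$ is an average of i.i.d. vectors with mean $\theta$, nonsingular covariance and a jointly smooth moment generating function near $t=0$. Then the assumption holds with $\Lambda_n=\Lambda$. The next lemma covers nonlinear estimators.

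By a *regular exponential family* we mean a minimal family of densities $\exp\{\eta\cdot y-\psi(\eta)\}$ whose natural parameter space is open.

**Lemma 3.1.** *Let $Y_1,\dots,Y_n$ be i.i.d. from a regular exponential family of any finite dimension, with natural parameter $\eta(\theta)$ smooth near $\Theta$ and mean $m(\theta)$. Let $\hat\theta_n=f(\bar Y_n)$, where $f$ is bounded, measurable and smooth near $m(\Theta)$, and $f(m(\theta))=\theta$ near $\Theta$. Then Assumption 3.2 holds for some $U$.*

### 3.2. Bias and Variance

Put

$$v_n=\frac{J^2}{n}\,\nabla h(\theta_0)^\top\Sigma(\theta_0)\nabla h(\theta_0).$$

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold. There are $\rho,\delta^*>0$, depending only on $\Theta$, $\Lambda$ and $h$, such that the following holds if $\delta_0<\delta^*$. For large $n$, Step 1 has at most one solution, and for every fixed $k\ge0$:*

*(a) Uniformly on compact subsets of $\Theta_0$,*

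$$\frac{\mathrm E_\theta[\hat p_n^{(k)}]}{p(\theta)}=1+O\Big(\frac{J}{n^{k+1}}\Big).\tag{3}$$

*(b) If $J=o(n)$ and $\nabla h(\theta_0)\ne0$, then at $\theta_0$,*

$$\frac{\mathrm{Var}[\hat p_n^{(k)}]}{p(\theta_0)^2}=(e^{v_n}-1)\,e^{o(1+v_n)},\qquad \frac{\mathrm{Var}[\hat p_n^{(k)}]}{\mathrm{Var}[p(\pi(\hat\theta_n))]}=e^{-v_n+o(1+v_n)}.$$

*(c) If $J=O(\sqrt n)$ and $\nabla h(\theta_0)\ne0$, then at $\theta_0$,*

$$v_n^{-1/2}\Big\{\log\frac{\hat p_n^{(k)}}{p(\theta_0)}+\frac{v_n}2\Big\}\Rightarrow N(0,1).$$

For $J=o(\sqrt n)$ we have $v_n\to0$. Parts (b) and (c) then give the variance ratio one and the normal limit of Fang and Hong's Theorem 3.2. When $J$ has order $\sqrt n$ or more, and $J=o(n)$, the correction reduces the variance as well as the bias.

### 3.3. The Limit of Bias Reduction

Let the data be i.i.d. from a regular exponential family on $\mathbb R^d$, parametrized by its mean $\theta=\nabla\psi(\eta)$, and let $\hat\theta_n=\bar Y_n$. Let $\mathcal C$ be the closed convex hull of the support. The map $\nabla\psi$ is a diffeomorphism from the natural parameter space onto the interior of $\mathcal C$ (Brown, 1986, Theorem 3.6). We assume that $\mathcal N=(\nabla\psi)^{-1}(\Theta)$ is convex. Define

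$$\Psi_s(\eta)=\psi(\eta)+s\,h(\nabla\psi(\eta)),$$

$$\delta_c=\sup\{s\ge0:\ \nabla^2\Psi_s\succeq0\ \text{ and }\ \nabla\Psi_s\in\mathcal C\ \text{ on }\mathcal N\}.\tag{4}$$

By compactness, $0<\delta_c\le\infty$.

**Theorem 3.2.** *In this setting, suppose that Assumption 3.1 holds and take $\rho=\infty$.*

*(a) If $\delta_0<\delta_c$, all conclusions of Theorem 3.1 hold.*

*(b) If $\delta_0>\delta_c$, there are a compact set $\Theta_1\subset\Theta_0$ and $c>0$ such that, for all large $n$, every nonnegative estimator $T$ satisfies*

$$\sup_{\theta\in\Theta_1}\Big|\log\frac{\mathrm E_\theta[T]}{p(\theta)}\Big|\ge cn.$$

*The estimator may be randomized and may use the whole sample.*

*(c) Let $J=o(n)$, $\nabla h(\theta_0)\ne0$ and $k\ge1$. Let $T_n$ be any real-valued estimators whose relative bias is $o(\min\{1,J^2/n\})$ uniformly near $\theta_0$. Then*

$$\liminf_{n\to\infty}\ \mathrm{Var}_{\theta_0}[T_n]\big/\mathrm{Var}_{\theta_0}[\hat p_n^{(k)}]\ge1.$$

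By (3), $\hat p_n^{(k)}$ belongs to the class in (c). Part (b) covers every estimator of the form $p(\tilde\theta)$, and hence the recursive SBE with any number of recursions.

When $\sqrt n\ll J\ll n$, even the optimal relative variance in (c) diverges. In that range, a small bias benefits sums of many independent estimates, but it does not make a single estimate accurate.

## 4. Recursive SBE method

We now return to the original recursion, with $d=1$ and $\Theta$ an interval. Equation (1) need not have a root for every sample. We therefore let $\tilde\theta_n^{(k+1)}\in\Theta$ be any measurable function of $\hat\theta_n$ that minimizes $|\log b_k(\theta)-\log p(\tilde\theta_n^{(k)})|$ over $\Theta$ to within $e^{-n}$. Every exact root qualifies. Define

$$w=\tfrac12\Sigma h',\qquad\gamma_0=wh',\qquad\gamma_{k+1}=-w\gamma_k'.$$

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold, $h'\ne0$ on $\Theta$ and $J=o(n)$. For every fixed $k\ge0$:*

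*(a) Uniformly on compact subsets of $\Theta_0$, $\log\{b_k(\theta)/p(\theta)\}=O(J^{k+2}/n^{k+1})$.*

*(b) If $J\to\infty$, then with the same uniformity,*

$$\log\frac{b_k(\theta)}{p(\theta)}=\frac{J^{k+2}}{n^{k+1}}\{\gamma_k(\theta)+o(1)\}.$$

*(c) For $k\ge1$, parts (b) and (c) of Theorem 3.1 hold for $p(\tilde\theta_n^{(k)})$.*

Thus, within the range $J=o(n)$ and where $\gamma_k(\theta_0)\ne0$, the relative bias of the $k$-step SBE vanishes if and only if $J=o(n^{(k+1)/(k+2)})$. The bound (3) is smaller than the order in (b) by the factor $J^{k+1}$.

## 5. Examples

### 5.1. The sojourn time of an M/M/1 queue

Let $\theta\in[a,b]$, with $a>1$, be the mean inter-arrival time, and let $\hat\theta_n$ be the sample mean. The probability in Section 1 has $h(\theta)=1/\theta-1$, and $\Lambda_n(\theta,t)=-\log(1-\theta t)$. Hence $w=-1/2$ and

$$\gamma_k(\theta)=(-1)^k(k+1)!\,2^{-k-1}\theta^{-k-2}\ne0.$$

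The one-step SBE therefore stops being asymptotically unbiased, in the relative sense, at $J\asymp n^{2/3}$. The two-step recursion does so at $J\asymp n^{3/4}$.

System (2) gives $\vartheta=\hat\theta_n+J/n$. If this lies in $[a,b]$, then

$$\hat p_n^{(0)}=e^{-J}\Big(1+\frac{J}{n\hat\theta_n}\Big)^n.$$

Here $\Psi_s$ is always convex and $\Psi_s'=\theta-s$, so $\delta_c=a$. A single ratio correction gives relative bias $O(J/n^2)$ whenever $\lim J/n<a$. No nonnegative estimator has a locally uniformly vanishing relative bias when $\lim J/n>a$.

### 5.2. A normal mean

Let the data be $N(\theta,1)$. For $p=e^{J\theta}$ on $\mathbb R$, the bias operator $\mathsf Bf(\theta)=\mathrm E_\theta f(\bar Y_n)-f(\theta)$ multiplies $p$ by $e^{J^2/(2n)}-1$. The $k$-fold bootstrap estimator $\sum_{j\le k}(-\mathsf B)^jp(\bar Y_n)$ thus has relative bias

$$(-1)^k\big(e^{J^2/(2n)}-1\big)^{k+1}.$$

Once $J^2\ge2n\log2$, no number of iterations makes this small.

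For $p=e^{-J\theta^2/2}$ on $[-1,1]$, which is not monotone, $\Psi_s''=1-s$. Here the convexity condition determines the limit, and $\delta_c=1$.

## 6. Conclusions and Future Research

Under Assumptions 3.1 and 3.2, each recursion of the SBE gains a factor of order $J/n$. Moving the ratio correction to the root of (2) improves the gain to $1/n$. In exponential families this works for every $\lim J/n<\delta_c$, and no nonnegative estimator works above $\delta_c$.

We have not treated the critical case $\delta_0=\delta_c$ or the exact limit outside exponential families. We also have not bounded the Monte Carlo effort needed to evaluate the expectations, which for $J\gg\sqrt n$ is itself a rare-event simulation problem.

## Appendix A.

A sequence of functions is *negligible* if it is $O(n^{-M})$ locally uniformly for every $M$. It belongs to $\mathcal B$ if it is smooth and each of its derivatives, including that of order zero, is $O(1)$ locally uniformly. It belongs to $\mathcal A$ if, on each relatively compact open set, it is a member of $\mathcal B$ plus a negligible sequence. We call that member a *smooth version*. Expressions such as $1+\delta\mathcal A$ have the obvious meaning. Constants $c,C>0$ may change from line to line.

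We use the following elementary facts.

* $\mathcal A$ is closed under sums, products and compositions, and under reciprocals of sequences bounded away from zero.
* Since $\delta\ge1/n$, we have $n^{-1}\mathcal A\subset\delta\mathcal A$, and division by powers of $\delta$ preserves negligibility.
* A locally uniformly convergent member of $\mathcal B$ converges smoothly, by the Arzelà–Ascoli theorem.
* Suppose that for each $M$ there is $f_{n,M}\in\mathcal B$ with $f_n-f_{n,M}=O(n^{-M})$. Then $f_n\in\mathcal A$. Indeed, $f_{n,M}-f_{n,1}\to0$ smoothly for each $M$, so $f_{n,M_n}$ is a smooth version if $M_n\to\infty$ slowly enough.

### Appendix A.1. Two auxiliary lemmas

Let $\omega$ range over an open Euclidean set $O$. Under $\mathrm P_\omega$, let $S_n$ be a random vector, and put $K_n(u)=n^{-1}\log\mathrm E_\omega e^{nu\cdot S_n}$. Let $G_n(y)$ be a real function and let $t_n,x_n$ be vectors with

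$$x_n=\nabla K_n(t_n),\qquad t_n=\nabla G_n(x_n).\tag{A.1}$$

All these objects may depend on $\omega$. Assume that they converge smoothly, jointly in all variables, to $K,G,t,x$. The domains of $K$ and $G$ are open and contain the points $(\omega,t)$ and $(\omega,x)$, respectively. Put

$$\Gamma_n=\nabla^2K_n(t_n),\qquad H_n=\nabla^2G_n(x_n),\qquad B_n=G_n(x_n)-t_n\cdot x_n+K_n(t_n),$$

and denote their limits by $\Gamma,H,B$.

**Lemma A.1.**

*(a) Suppose that $\Gamma\succ0$ and $\Gamma^{-1}-H\succ0$ on $O$. Let $a_n\in\mathcal A$ on an open set containing $x(O)$. On each relatively compact open subset of $O$, for all sufficiently small $\epsilon>0$,*

$$e^{-nB_n}\mathrm E_\omega\big[e^{nG_n(S_n)}a_n(S_n);\ |S_n-x_n|\le\epsilon\big]=\Delta_n\{a_n(x_n)+n^{-1}e_n\},\tag{A.2}$$

*where $\Delta_n=\det(I-\Gamma_nH_n)^{-1/2}$ and $e_n\in\mathcal A$. If $a_n=1$ and $G_n\in\delta\mathcal B$, the left side belongs to $1+\delta\mathcal A$.*

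*(b) Let $X$ be compact, with $O\times X$ in the domain of $G$. Suppose that for each $\omega$ and each $y\in X\setminus\{x\}$, some $u$ in the domain of $K$ satisfies*

$$G(y)-u\cdot y+K(u)<B.\tag{A.3}$$

*Then for each $\epsilon>0$, locally uniformly in $\omega$,*

$$e^{-nB_n}\mathrm E_\omega\big[e^{nG_n(S_n)};\ S_n\in X,\ |S_n-x_n|>\epsilon\big]=O(e^{-cn}).$$

*(c) Suppose that $C^{-1}I\preceq\nabla^2K\preceq CI$ on $\{|u|\le2\rho\}$, $|t|\le\rho$ and $x\in X$. Fix a neighborhood of $X$. The matrix conditions in (a) and condition (A.3) hold if the $C^2$ norm of $G$ on this neighborhood is below a constant that depends only on $C$, $\rho$, $X$ and the neighborhood.*

*Proof.* (a) All bounds below are uniform on the given subset of $O$. Let $\mathrm P^*$ have density $\exp\{nt_n\cdot S_n-nK_n(t_n)\}$ with respect to $\mathrm P_\omega$. Put $Z=\sqrt n(S_n-x_n)$ and $Q_n(y)=G_n(x_n+y)-G_n(x_n)-t_n\cdot y$. The left side of (A.2) equals

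$$\mathrm E^*\big[e^{nQ_n(Z/\sqrt n)}a_n(x_n+Z/\sqrt n);\ |Z|\le\epsilon\sqrt n\big].$$

*Step 1: domination.* By (A.1), for $|u|\le c\sqrt n$,

$$\log\mathrm E^*e^{u\cdot Z}=n\{K_n(t_n+u/\sqrt n)-K_n(t_n)\}-\sqrt n\,u\cdot x_n=\tfrac12u^\top\Gamma_nu+O(|u|^3/\sqrt n).\tag{A.4}$$

Given $\epsilon_1>0$, apply Chernoff's bound to $\Gamma_n^{-1/2}Z$ along a fine finite net of directions. This gives

$$\mathrm P^*(|\Gamma_n^{-1/2}Z|\ge s)\le Ce^{-(1-\epsilon_1)s^2/2},\qquad 0\le s\le c(\epsilon_1)\sqrt n.$$

Choose $\epsilon_1,c_1>0$ with $H_n+2c_1I\preceq(1-2\epsilon_1)\Gamma_n^{-1}$ for large $n$. Integrating the tail bound shows that, for small $\epsilon$,

$$\mathrm E^*\big[e^{Z^\top H_nZ/2+c_1|Z|^2};\ |Z|\le\epsilon\sqrt n\big]\le C.\tag{A.5}$$

On this event, $nQ_n(Z/\sqrt n)\le Z^\top H_nZ/2+C\epsilon|Z|^2$. We take $\epsilon$ so small that $C\epsilon<c_1/2$. We may then replace $a_n$ by a smooth version.

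*Step 2: expansion of the integrand.* The function $\tau\mapsto\exp\{\tau^{-2}Q_n(\tau Z)\}a_n(x_n+\tau Z)$ is smooth at zero. For $0\le\tau\le n^{-1/2}$ and $|Z|\le\epsilon\sqrt n$, its $M$th derivative is bounded by

$$C_M(1+|Z|)^{3M}e^{Z^\top H_nZ/2+c_1|Z|^2/2}.$$

By Taylor's theorem and (A.5), at a cost of $O(n^{-M/2})$ we may replace the integrand by

$$e^{Z^\top H_nZ/2}\sum_{i<M}n^{-i/2}q_i(Z).$$

Here the $q_i$ are polynomials and $q_0=a_n(x_n)$. The symmetry $(\tau,Z)\mapsto(-\tau,-Z)$ shows that $q_i$ has the parity of $i$.

*Step 3: expansion of the distribution.* Put $\ell=\sqrt{\log n}$. The same Taylor argument applied to (A.4) gives, for real $|u|\le2\ell$ and every $N$,

$$\mathrm E^*e^{u\cdot Z}=e^{u^\top\Gamma_nu/2}\sum_{j<N}n^{-j/2}P_j(u)+O(n^{C-N/2}).$$

The exponent $C$ does not depend on $N$. The polynomial $P_j$ has the parity of $j$, with $P_0=1$ and $P_j(0)=0$ for $j\ge1$. The main term is the Laplace transform of the signed measure $\mu$ with density $\sum_{j<N}n^{-j/2}P_j(-\nabla)\varphi$, where $\varphi$ is the $N(0,\Gamma_n)$ density.

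Let $\nu$ be the law of $Z$ minus $\mu$. For a unit vector $e$, the function $F(\zeta)=\int e^{\zeta\ell\,e\cdot z}\nu(dz)$ is holomorphic and $O(n^C)$ on the strip $|\mathrm{Re}\,\zeta|<2$. It is $O(n^{C-N/2})$ on $[-1,1]$.

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. If $|F|\le M_1$ on the strip and $|F|\le M_0\le M_1$ on $[-1,1]$, then $|F|\le M_1(M_0/M_1)^c$ on any compact subset of the strip, where $c>0$ depends only on the subset. Hence, for each $A'>0$, the Fourier transform of $\nu$ satisfies

$$\sup_{|\xi|\le A'\ell}|\hat\nu(\xi)|=O\big(n^{C-c(A')N}\big).\tag{A.6}$$

*Step 4: integration.* Let $g(z)=q_i(z)e^{z^\top H_nz/2}$. Fix $\kappa>0$ with $\kappa^{-2}\ge8(1+\|H_n\|)$ for large $n$. Let $\chi$ be the convolution of the indicator of $\{|z|\le A\ell\}$ with the $N(0,\kappa^2I)$ density.

Treating $|z|\le A\ell/2$ and its complement separately gives

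$$0\le1-\chi(z)\le Cn^{-cA^2}e^{c_1|z|^2/2}.$$

Also, $|g\chi|=O(e^{-cn})$ on $\{|z|>\epsilon\sqrt n\}$. By (A.5), and by the Gaussian decay of $\mu$,

$$\mathrm E^*[g(Z);|Z|\le\epsilon\sqrt n]-\int g\,d\mu=\int g\chi\,d\nu+O(n^{-cA^2}).$$

The function $g\chi$ is an integral, over $|y|\le A\ell$, of polynomials times Gaussian functions with precision matrix $\kappa^{-2}I-H_n$. The Fourier transform of each is at most $Ce^{C|y|^2-c|\xi|^2}$. Parseval's identity, (A.6) and the boundedness of $\hat\nu$ now give

$$\int g\chi\,d\nu=O\Big(n^{C(A)}\big\{n^{C-c(A')N}+n^{-cA'^2}\big\}\Big).$$

Choose $A$, then $A'$, then $N$ sufficiently large. The left side of (A.2) becomes

$$\sum_{i<M,\ j<N}n^{-(i+j)/2}\int q_i(z)\,e^{z^\top H_nz/2}\,P_j(-\nabla)\varphi(z)\,dz+O(n^{-M/2}).$$

Terms with odd $i+j$ vanish, and the first term is $\Delta_na_n(x_n)$. Each integral is a smooth function of finitely many derivatives of $K_n,G_n,a_n$ at $t_n$ or $x_n$, so it belongs to $\mathcal B$. Since $M$ is arbitrary, (A.2) follows.

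If $a_n=1$, every integral with $i+j>0$ vanishes when the derivatives of $G_n$ of order at least two are set to zero. These integrals are smooth in $H_n$ on the convex set $\{H_n\prec\Gamma_n^{-1}\}$ and polynomial in the higher derivatives. Thus, if $G_n\in\delta\mathcal B$, they belong to $\delta\mathcal B$, and so does $\Delta_n-1$.

(b) Consider a pair $(\omega,y)$ with $|y-x|\ge\epsilon/2$. By (A.3), on a neighborhood of this pair and for large $n$,

$$G_n(y)-B_n\le u\cdot y-K_n(u)-c.$$

This neighborhood contributes at most $e^{-cn}$. A finite cover completes the proof.

(c) The matrix conditions are immediate. Let $\epsilon_0$ be the $C^2$ norm of $G$, and take $u=t+c(y-x)$ with $c$ small. The left side of (A.3) minus $B$ equals

$$\{G(y)-G(x)-t\cdot(y-x)\}-c|y-x|^2+\{K(u)-K(t)-(u-t)\cdot x\}.$$

This is at most $(C\epsilon_0-c+Cc^2)|y-x|^2$, which is negative if first $c$ and then $\epsilon_0$ are small. $\square$

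**Lemma A.2.** *Suppose that Assumptions 3.1 and 3.2 hold, $J=o(n)$ and $\nabla h(\theta_0)\ne0$. Let $0\le T_n\le n^Ce^{CJ}$. Suppose that, for $\hat\theta_n$ in a fixed neighborhood of $\theta_0$, we have $\log T_n=JF_n(\hat\theta_n)+O(\delta)$ uniformly, where $F_n\to h$ in $C^2$. Then there are*

$$t_n=\delta\{\nabla h(\theta_0)+o(1)\},\qquad c_n=\exp\{JF_n(\theta_0)+v_n/2+o(1+v_n)\},$$

*such that $L_n=\exp\{nt_n\cdot\hat\theta_n-n\Lambda_n(\theta_0,t_n)\}$ satisfies, at $\theta_0$,*

$$\mathrm E(T_n-c_nL_n)^2=o(c_n^2\,\mathrm{Var}\,L_n),\qquad\mathrm{Var}\,L_n=e^{v_n(1+o(1))}-1.$$

*Proof.* By the contraction principle, the equations $t_n=\delta\nabla F_n(x_n)$ and $x_n=\nabla_t\Lambda_n(\theta_0,2t_n)$ have a solution with $x_n=\theta_0+O(\delta)$. Define $c_n$ by

$$c_nL_n=\exp\{JF_n(x_n)+nt_n\cdot(\hat\theta_n-x_n)\}.$$

Since $v_n\asymp n\delta^2$, Taylor's theorem gives

$$\log c_n=JF_n(\theta_0)+O(J\delta^2)+n\{\Lambda_n(\theta_0,t_n)-t_n\cdot\theta_0\}=JF_n(\theta_0)+\tfrac12v_n+o(v_n)+O(\delta).$$

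Also $\mathrm EL_n=1$ and $\log\mathrm EL_n^2=n\{\Lambda_n(\theta_0,2t_n)-2\Lambda_n(\theta_0,t_n)\}=v_n(1+o(1))$.

Let $\mathrm P^*$ have density $L_n^2/\mathrm EL_n^2$, and put $Y=\hat\theta_n-x_n$. Under $\mathrm P^*$, $Y$ is centered, and Chernoff's bound gives $\mathrm P^*(|Y|>s)\le Ce^{-cn\min(s,s^2)}$.

For $|Y|\le\epsilon$, we have $T_n/(c_nL_n)=\exp\{O(\delta(1+n|Y|^2))\}$. Elsewhere this ratio is at most $n^Ce^{CJ(1+|Y|)}$. Since $\delta\to0$,

$$\mathrm E(T_n-c_nL_n)^2=c_n^2\,\mathrm EL_n^2\cdot\mathrm E^*\Big(\frac{T_n}{c_nL_n}-1\Big)^2=O(\delta^2)\,c_n^2\,\mathrm EL_n^2.$$

Finally, $\mathrm{Var}\,L_n/\mathrm EL_n^2\ge c\min\{1,n\delta^2\}$, and $\delta^2$ is of smaller order. $\square$

### Appendix A.2. Proof of Lemma 3.1

Take $U$ small, and let $X$ be a compact neighborhood of $m(\bar U)$ near which $f$ is smooth. Apply Lemma A.1 with $S_n=\bar Y_n$, $\omega=(\theta,t)$ and $G_n=t\cdot f$.

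For small $|t|$, the implicit function theorem gives a solution of (A.1), which does not depend on $n$, and Lemma A.1(c) applies. The event $\{\bar Y_n\notin X\}$ has a relative contribution of $O(e^{Cn|t|-cn})$. Hence $n(\Lambda_n-B)\in\mathcal A$ for small $|t|$.

A derivative of order $j\ge1$ of $n\Lambda_n$ is $O(n^j)$. Indeed, differentiation under the integral expresses it through moments of $(f(\bar Y_n),\bar Y_n)$ under the law tilted by $e^{nt\cdot f}$, and the same tail estimate bounds these moments. The interpolation inequality $\|g\|_{C^j}^2\le C_j\|g\|_{C^0}\|g\|_{C^{2j}}$ on balls then shows that the negligible part of $n(\Lambda_n-B)$ has bounded derivatives. Thus $n(\Lambda_n-B)\in\mathcal B$.

Take $\Lambda=B$. Differentiating (A.1) gives $\nabla_tB(\theta,0)=f(m(\theta))=\theta$ and $\nabla_t^2B(\theta,0)=Df\,\nabla^2\psi\,Df^\top$. This matrix is positive definite because $Df\,Dm=I$. $\square$

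### Appendix A.3. Proof of Theorem 3.1

*The root.* We have $\nabla_\theta\Lambda_n(\theta,0)=0$ and $D_t\nabla_\theta\Lambda_n(\theta,0)=I+O(1/n)$. Choose $\rho$ so that, for $\theta$ near $\Theta$, $|t|\le2\rho$ and large $n$, this derivative is within $1/2$ of $I$ and $\nabla_t^2\Lambda_n$ is uniformly positive definite.

If $\delta_0$ is small, the first equation of (2) has a unique solution $t_n(\theta)$ in $\{|t|<\rho\}$, and $t_n\in\delta\mathcal B$. The map

$$x_n(\theta)=\nabla_t\Lambda_n(\theta,t_n(\theta))$$

is within $O(\delta)$ of the identity in $C^2$. For small $\delta_0$ it is therefore injective near $\Theta$. It has a smooth inverse $\vartheta_n$ on a fixed neighborhood of a compact set $X\supset x_n(\Theta)$. Thus (2) is solvable exactly when $\hat\theta_n\in x_n(\Theta)$, and its solution is unique.

Define

$$G_n(y)=\delta h_n(\vartheta)+t_n(\vartheta)\cdot y-\Lambda_n(\vartheta,t_n(\vartheta)),\qquad\vartheta=\vartheta_n(y).$$

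Then $G_n\in\delta\mathcal B$. By (2), the derivatives through $\vartheta$ and $t_n$ cancel, so $\nabla G_n=t_n\circ\vartheta_n$. Hence (A.1) holds with $\omega=\theta$, $S_n=\hat\theta_n$ and $K_n=\Lambda_n(\theta,\cdot)$. Moreover, $e^{nB_n}=p(\theta)$. All these functions converge smoothly, and Lemma A.1(c) applies if $\delta^*$ is small.

*Statement (a).* We can write

$$\hat p_n^{(k)}=e^{nG_n(\hat\theta_n)}a_k(\vartheta_n(\hat\theta_n))\,\mathbf 1\{\hat\theta_n\in x_n(\Theta)\},$$

where $a_0=1$ and $a_{k+1}=a_k/\max\{R_k,1/n\}$. In particular, $0\le a_k\le n^k$ on $\Theta$. Define the linear operator

$$Wa(\theta)=p(\theta)^{-1}\,\mathrm E_\theta\big[e^{nG_n(\hat\theta_n)}a(\vartheta_n(\hat\theta_n));\ \hat\theta_n\in x_n(\Theta)\big],$$

so that $R_k=Wa_k$.

Call $a$ *admissible* if it is bounded on $\Theta$ by a power of $n$ and belongs to $\mathcal A$ on $\Theta_0$. For such $a$, Lemma A.1(a) and (b) give $Wa\in\Delta_na+n^{-1}\mathcal A$ on $\Theta_0$. Therefore, for admissible $a$ and $f$,

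$$W(af)-f\,Wa\in n^{-1}\mathcal A.\tag{A.7}$$

We prove by induction that $a_k$ is admissible, that $R_k\in1+\delta n^{-k}\mathcal A$, and that $R_k$ is locally bounded away from zero. For $k=0$, this follows from Lemma A.1.

Suppose it holds for $k$, and define $f$ on $\Theta$ by

$$1/\max\{R_k,1/n\}=1+\delta n^{-k}f.$$

On each compact subset of $\Theta_0$, the maximum equals $R_k$ for large $n$. So $f$ and $a_{k+1}$ are admissible. By (A.7),

$$R_{k+1}=R_k+\delta n^{-k}W(a_kf)\in R_k(1+\delta n^{-k}f)+\delta n^{-k-1}\mathcal A=1+\delta n^{-k-1}\mathcal A.$$

This completes the induction. Since $\delta n^{-k}=J/n^{k+1}$, (3) follows.

*Statement (b).* Now $\delta\to0$. Taylor's theorem and $1/n\le\delta$ give

$$t_n=\delta\nabla h_n+O(\delta^2),\qquad x_n=\theta+\Sigma t_n+O(\delta^2+1/n),$$

$$t_n\cdot x_n-\Lambda_n(\theta,t_n)=\tfrac12t_n^\top\Sigma t_n+O(\delta^3).$$

Consequently,

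$$F_n:=G_n/\delta=h_n-\tfrac12\delta\,\nabla h^\top\Sigma\nabla h+o(\delta)+O(1/n).\tag{A.8}$$

Since $F_n\in\mathcal B$, it converges to $h$ in $C^2$. Also $a_k=1+O(\delta)$ near $\theta_0$. Lemma A.2 therefore applies to $\hat p_n^{(k)}$, with $c_n=p(\theta_0)e^{o(1+v_n)}$.

It also applies to the two-step estimator, with $F_n=h_n$ and $c_n=p(\theta_0)e^{v_n/2+o(1+v_n)}$. In both cases the variance is $(1+o(1))c_n^2\,\mathrm{Var}\,L_n$, and $\mathrm{Var}\,L_n=(e^{v_n}-1)e^{o(1+v_n)}$. This proves (b).

*Statement (c).* By Assumption 3.2, the moment generating function of $\sqrt n(\hat\theta_n-\theta_0)$ converges to that of $N(0,\Sigma(\theta_0))$. By (A.8), with probability tending to one,

$$\log\frac{\hat p_n^{(k)}}{p(\theta_0)}=J\{F_n(\hat\theta_n)-F_n(\theta_0)\}-\tfrac12v_n+o(v_n)+O(\delta).$$

The last two terms are $o(\sqrt{v_n})$ when $J=O(\sqrt n)$. The delta method gives (c). $\square$

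### Appendix A.4. Proof of Theorem 3.2

*Statement (a).* Here $\Lambda_n(\theta,t)=\psi(\eta+t)-\psi(\eta)$. Write $\Psi=\Psi_{\delta_0}$ and $\Psi^{(n)}=\psi+\delta\,h_n\circ\nabla\psi$.

Since $\delta_0<\delta_c$, $\Psi$ is a convex combination of $\psi$, with positive weight, and a function $\Psi_s$ satisfying the conditions in (4). Hence $\nabla^2\Psi\succ0$ and $\nabla\Psi\in\operatorname{int}\mathcal C$ on a compact convex neighborhood of $\mathcal N$. The same holds for $\Psi^{(n)}$ when $n$ is large.

System (2) becomes

$$\nabla\psi(\eta+t)=\nabla\Psi^{(n)}(\eta)=\hat\theta_n.$$

Thus $t_n$ is unique, and $x_n=\nabla\Psi^{(n)}(\eta)$ is a diffeomorphism by strict convexity. Substitution gives $G=\psi^*-\Psi^*$, where the stars denote Legendre transforms and $\Psi$ is restricted to the convex neighborhood. Therefore

$$\Gamma^{-1}-H=\nabla^2\Psi^*(x)=\{\nabla^2\Psi(\eta)\}^{-1}\succ0.$$

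Let $X$ be a small compact neighborhood of $x(\Theta)$. For $y\in X\setminus\{x\}$, take $u=\nabla\psi^*(y)-\eta$. The strict Fenchel inequality gives

$$G(y)-u\cdot y+\Lambda(\theta,u)=\eta\cdot y-\Psi^*(y)-\psi(\eta)<\Psi(\eta)-\psi(\eta)=B.$$

So Lemma A.1(a) and (b) apply.

If $\delta_0>0$, then $\delta\mathcal B=\mathcal B$, and the induction in Appendix A.3 applies unchanged. If $\delta_0=0$, the root is the one constructed there, and Theorem 3.1 applies directly.

*Statement (b).* The conditions in (4) are closed, and the interior of $\mathcal N$ is dense in $\mathcal N$. So one of them fails for $s=\delta_0$ at an interior point $\eta_1$. Let $\mathcal N_1$ be a small closed ball around $\eta_1$, and let $\Theta_1=\nabla\psi(\mathcal N_1)$.

If (b) is false, then along a subsequence there are $T_n\ge0$ with $\log\{\mathrm E_\theta[T_n]/p(\theta)\}=o(n)$ uniformly on $\Theta_1$. Thus

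$$\Phi_n(\eta):=\psi(\eta)+\frac1n\log\mathrm E_\theta[T_n]\longrightarrow\Psi_{\delta_0}(\eta)\quad\text{on }\mathcal N_1.$$

Because $T_n\ge0$, we have $\Phi_n(\eta)=n^{-1}\log\int e^{n\eta\cdot y}\mu_n(dy)$ for a positive measure $\mu_n$ on $\mathcal C$. By Hölder's inequality, $\Phi_n$ is convex. It also satisfies

$$\Phi_n(\eta')-\Phi_n(\eta)\le\sup_{y\in\mathcal C}(\eta'-\eta)\cdot y.$$

Both properties pass to the limit. The first gives $\nabla^2\Psi_{\delta_0}(\eta_1)\succeq0$. The second gives $e\cdot\nabla\Psi_{\delta_0}(\eta_1)\le\sup_{y\in\mathcal C}e\cdot y$ for every $e$, so $\nabla\Psi_{\delta_0}(\eta_1)\in\mathcal C$. This contradicts the choice of $\eta_1$.

*Statement (c).* Let $L_n$ be given by Lemma A.2 for $\hat p_n^{(k)}$. By that lemma, the correlation of $L_n$ and $\hat p_n^{(k)}$ tends to one.

In an exponential family, $L_n$ is the likelihood ratio of a parameter $\theta_n'=\theta_0+\delta\,\Sigma(\theta_0)\nabla h(\theta_0)+o(\delta)$ against $\theta_0$. Hence $\log\{p(\theta_n')/p(\theta_0)\}=v_n(1+o(1))$, and

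$$p(\theta_n')-p(\theta_0)\ge c\min\{1,v_n\}\,p(\theta_n').$$

We may assume that $T_n$ has finite variance. Its bias condition gives

$$\mathrm{Cov}(T_n,L_n)=\mathrm E_{\theta_n'}[T_n]-\mathrm E_{\theta_0}[T_n]=\{p(\theta_n')-p(\theta_0)\}(1+o(1)).$$

By (3), the same holds for $\hat p_n^{(k)}$. The Cauchy–Schwarz inequality now yields

$$\mathrm{Var}[T_n]\ge\frac{\mathrm{Cov}(T_n,L_n)^2}{\mathrm{Var}\,L_n}=(1+o(1))\frac{\mathrm{Cov}(\hat p_n^{(k)},L_n)^2}{\mathrm{Var}\,L_n}=(1+o(1))\,\mathrm{Var}[\hat p_n^{(k)}].\qquad\square$$

### Appendix A.5. Proof of Theorem 4.1

Write $\tilde\theta_n^{(k)}=\phi_k(\hat\theta_n)$, $F_k=h_n\circ\phi_k$ and $\beta_k=J^{-1}\log(b_k/p)$. We prove by induction that

$$\sup_{\mathbb R}|\phi_k-\pi|\to0,\qquad\phi_k\in\mathrm{id}+\delta\mathcal A,\qquad\beta_k\in\delta^{k+1}\mathcal A,\tag{A.9}$$

where the last two statements hold on $\Theta_0$.

We apply Lemma A.1(a) with $G_n=\delta F$, where $F\in\mathcal B$ converges to $h$. Since $\delta\to0$, the implicit function theorem solves (A.1), with

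$$x_n\in\theta+\delta\mathcal B,\qquad x_n=\theta+2\delta w(\theta)+o(\delta)+O(1/n).\tag{A.10}$$

By Chernoff's bound, $\mathrm P_\theta(|\hat\theta_n-\theta|>\epsilon)=O(e^{-cn})$ uniformly on $\Theta$. All integrands below are at most $n^Ce^{CJ}$, and $nB_n=O(J)=o(n)$. So the restriction to $|\hat\theta_n-x_n|\le\epsilon$ has a negligible effect. The same is true of replacing a function in the exponent by a smooth version.

*The case $k=0$.* Lemma A.1 gives $\beta_0\in B_n/\delta-h_n+n^{-1}\mathcal A$. With $t_n=\delta h_n'(x_n)$,

$$\frac{B_n}\delta-h_n(\theta)=\{h_n(x_n)-h_n(\theta)-h_n'(x_n)(x_n-\theta)\}+\frac{\Lambda_n(\theta,t_n)-t_n\theta}{\delta}.$$

Taylor's theorem yields

$$\beta_0\in\tfrac12\delta\,\Sigma\,(h_n')^2+\delta^2\mathcal A+n^{-1}\mathcal A.\tag{A.11}$$

This proves (A.9) for $k=0$.

*The next root.* Suppose that (A.9) holds for $k$. When $|\hat\theta_n-\theta|\le\epsilon$, we have $|F_k(\hat\theta_n)-h_n(\theta)|\le C\epsilon+o(1)$. The tail bound and $1\le J=o(n)$ then give $\sup_\Theta|\beta_k|\to0$.

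Comparing $\phi_{k+1}$ with the candidate $\phi_k$ in the minimization gives

$$|h_n\circ\phi_{k+1}-h_n\circ\phi_k|\le2\sup_\Theta|\beta_k|+e^{-n}.$$

Since $|h_n'|\ge c$ on $\Theta$ for large $n$, it follows that $\sup|\phi_{k+1}-\phi_k|\to0$.

On a relatively compact subinterval of $\Theta_0$, use smooth versions of $\beta_k$ and $\phi_k$. The derivative of $h_n+\beta_k$ is then bounded away from zero. The function $(h_n+\beta_k)^{-1}\circ h_n\circ\phi_k$ belongs to $\phi_k+\delta^{k+1}\mathcal B$, and its residual in the minimization is negligible. Hence $\phi_{k+1}$ also has a negligible residual, and it differs negligibly from this function. Up to negligible terms,

$$\phi_{k+1}\in\phi_k+\delta^{k+1}\mathcal A,\qquad F_k-F_{k+1}=\beta_k\circ\phi_{k+1}.\tag{A.12}$$

*The next bias.* Put $f=\delta^{-k-1}(F_k-F_{k+1})$. This function is polynomially bounded on $\mathbb R$ and belongs to $\mathcal A$ on $\Theta_0$. Put $F^s=F_{k+1}+s(F_k-F_{k+1})$. Differentiating $J^{-1}\log\mathrm E_\theta e^{JF^s(\hat\theta_n)}$ in $s$ gives the exact identity

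$$\beta_k(\theta)-\beta_{k+1}(\theta)=\delta^{k+1}\int_0^1\frac{\mathrm E_\theta[f(\hat\theta_n)e^{JF^s(\hat\theta_n)}]}{\mathrm E_\theta[e^{JF^s(\hat\theta_n)}]}\,ds.$$

Apply Lemma A.1 with $\omega=(\theta,s)\in\Theta_0\times(-1,2)$. The ratio belongs to $f(x_n(\theta,s))+n^{-1}\mathcal A$. By (A.12),

$$\beta_{k+1}(\theta)\in\int_0^1\big\{\beta_k(\theta)-\beta_k\big(\phi_{k+1}(x_n(\theta,s))\big)\big\}\,ds+\delta^{k+1}n^{-1}\mathcal A.\tag{A.13}$$

Since $\phi_{k+1}(x_n)-\theta\in\delta\mathcal A$ and $1/n\le\delta$, the right side belongs to $\delta^{k+2}\mathcal A$. This completes the induction. Statement (a) follows because $J\delta^{k+1}=J^{k+2}/n^{k+1}$.

*Statement (b).* If $J\to\infty$, then $1/n=o(\delta)$, so (A.11) gives $\beta_0/\delta\to\gamma_0$. By (A.12), $\phi_j=\mathrm{id}-\delta w+o(\delta)$ for every $j\ge1$. Together with (A.10), this gives

$$\phi_{k+1}(x_n(\theta,s))=\theta+\delta w(\theta)+o(\delta).$$

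If $\delta^{-k-1}\beta_k\to\gamma_k$, its smooth version converges with all derivatives. Then (A.13) gives $\delta^{-k-2}\beta_{k+1}\to-w\gamma_k'=\gamma_{k+1}$.

*Statement (c).* For $k\ge1$, (A.11) and (A.12) show that a smooth version of $F_k$ satisfies (A.8). The proofs of Theorem 3.1(b) and (c) therefore apply. $\square$
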